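# The Largest Identifiable Class of Cyclic Graphs for Functional Data: One Bit per Pair of Nodes at Large Embedding Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy, Wong and Ni (2023) identify the causal graph of a stable linear non-Gaussian model for $p$ random functions by assuming that its cycles are disjoint. We bound what could be gained by replacing this assumption with any other restriction on the graph. Identifiability is required at all parameter values, the causal embedded spaces are common to the models being compared, and the noise has independent coordinates in an orthonormal basis. We prove that if these spaces may have dimension $6p$, every identifiable class has at most $2^{p^2/2+O((p\log p)^{3/2})}$ graphs. The disjoint-cycle class has $p!\,2^{\binom p2}$ graphs, so its exponent is asymptotically optimal. For scalar nodes the optimal exponent is twice as large. The bound persists for nilpotent effect operators if dimension of order $p^5$ is allowed. A dimension linear in $p$ is necessary, because up to dimension $p/40$ there are identifiable classes with a strictly larger exponent. The proof combines an entropy inequality with a graphical criterion for two graphs to carry stable models with the same distribution. The criterion is exact when their common edges form a strongly connected aperiodic graph.

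## 1 Introduction

**Motivation.** Feedback is expected in many systems that are measured as curves, such as networks of brain regions. The FENCE model of Roy et al. (2023) describes such systems by linear operators acting between finite-dimensional subspaces of function spaces. Its identifiability theorem assumes stability and disjoint cycles. The second assumption is severe: of the $2^{p(p-1)}$ directed graphs on $p$ nodes, it retains roughly the square root. One would like to replace it by a mild condition that most graphs satisfy.

For scalar nodes, counting puts no obstacle in the way. A graph can be confused with at most $p!$ graphs, so some identifiable class retains almost two bits of freedom for each pair of nodes. We show that functional nodes behave differently. Once the embedding dimension reaches $6p$, no identifiable class retains asymptotically more than one bit per pair, and acyclic graphs already provide that much.

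**Challenges.** There are three difficulties. (i) The bound must hold for every class of graphs, including classes built from error-correcting codes, so a few small counterexamples do not suffice. (ii) Reversing a cycle inverts its gain and tends to destroy stability. We must reverse many cycles and keep both models stable, using only the edges of the two given graphs. (iii) This is sometimes impossible. For instance, the $4^{\lfloor p^2/4\rfloor}$ graphs with a fixed balanced bipartition turn out to be identifiable. The count must therefore be tight, to first order, both for acyclic graphs and for graphs full of two-cycles.

**Related work.** Lacerda et al. (2008) showed that equivalent scalar non-Gaussian models differ by a reassignment of equations to variables, and that stability selects one of them when the cycles are disjoint. They also noted that intersecting cycles can leave several stable models. Our analysis starts from their reassignment argument. Dai et al. (2024) give a local version. Drton et al. (2025) and Sharifian et al. (2025) characterize equivalence of scalar graphs without stability, and Dai et al. (2026) allow latent variables. Invariance of the strong components is known for scalar nodes (Sharifian et al., 2025; Madaleno et al., 2026). Boushehrian et al. (2026) study identifiability of effects when the graph is known, and Ni (2026) reviews the area. We know of no earlier upper bound that applies to all identifiable classes of functional graphs.

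Our counting is related to the enumeration of digraphs with forbidden subgraphs (Kühn et al., 2014; Falgas-Ravry et al., 2018), although our constraint concerns pairs of graphs. It uses a variant of the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). Using one feedback mechanism to stabilize two systems is an idea from control theory (Vidyasagar and Viswanadham, 1982).

**Contributions.** In the setting of Section 2, where identifiability is required at all parameter values, we prove the following.

1. For embedding dimension at least $6p$, the largest identifiable class has $2^{(1/2+o(1))p^2}$ graphs. For dimension of order $p^5$, strengthening stability to nilpotency does not help.
2. We give a necessary graphical condition for two graphs to be confusable. It is also sufficient when their intersection is strongly connected and aperiodic.
3. Dimension two already lowers the scalar exponent, but the exponent $1/2$ is reached only when the dimension is linear in $p$.

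## 2 Model Definition and the Limits of Causal Identifiability

### 2.1 Notations

Graphs are directed, have node set $[p]=\{1,\dots,p\}$ with $p\ge2$, and have no self-loops. Two-cycles $u\leftrightarrow v$ are allowed. We identify a graph with its edge set and write $\mathrm{pa}_G(j)$ for the parents of $j$. The *skeleton* is the set of adjacent unordered pairs, and the *net degree* of a node is its out-degree minus its in-degree. A graph has *disjoint cycles* if each node lies on at most one directed cycle. This is the sense used in the proof of Roy et al. (2023).

The *period* of a strongly connected graph with at least two nodes is the greatest common divisor of its cycle lengths. The graph is *primitive* if its period is one. We use two standard facts (Brualdi and Ryser, 1991, Chapter 3).

- An integer $m$ divides the period exactly when the nodes have labels in $\mathbb Z/m\mathbb Z$ that increase by one along every edge. The labels are then unique up to a shift.
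- In a primitive graph with at most $p$ nodes, there are walks of every length at least $p^2$ from any node to any node.

A directed multigraph is *balanced* if all net degrees vanish. By its *components* we mean the connected components that contain an edge. Each has an Euler circuit. Logarithms are to base two, and $h$ is the binary entropy function.

### 2.2 Model framework

In the FENCE model, the $j$th random function is $Y_j=\alpha_j+\beta_j$. Here $\alpha_j$ lies in a causal embedded space $\mathcal D_j$ of finite dimension $K_j\ge1$, and the remainder $\beta_j$ carries no causal information. The structural equations are

$$
\alpha=\mathcal B\alpha+\epsilon,\qquad \mathcal B=(\mathcal B_{j\ell}),\qquad \mathcal B_{j\ell}:\mathcal D_\ell\to\mathcal D_j,\qquad \mathcal B_{jj}=0 .
$$

The graph contains $\ell\to j$ exactly when $\mathcal B_{j\ell}\ne0$. The data are noisy evaluations of the $Y_j$ on a grid, with the remainders and measurement errors independent of $\alpha$.

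### 2.3 Causal identifiability

We make two assumptions on the model and none on its graph.

**Assumption 1** (Independent non-Gaussian noise). *For some orthonormal bases $\{\phi_{jk}\}_k$ of the spaces $\mathcal D_j$, the coordinates $\epsilon_{jk}=\langle\epsilon_j,\phi_{jk}\rangle$ are mutually independent, and each is a finite Gaussian mixture that is not Gaussian.*

This includes causal sufficiency. The bases need not be known.

**Assumption 2** (Stability). *All eigenvalues of $\mathcal B$ have modulus less than one.*

The stability assumption of Roy et al. (2023) also admits eigenvalues of modulus one other than $1$, but their proof uses the strict inequality. Strictness is needed, since a scalar three-cycle with all weights $-1$ has the same distribution as its reversal. Our upper bounds apply a fortiori under the weaker assumption.

**Definition 2.1** (Identifiable class). Graphs $G,G'$ are *$K$-confusable* if there are spaces $\mathcal D_j$ of dimension at most $K$, and two models on these spaces, that satisfy Assumptions 1 and 2, have graphs $G$ and $G'$, and give $\alpha$ the same law. A class of graphs is *$K$-identifiable* if no two distinct members are $K$-confusable. Let $M_K(p)$ be the largest size of such a class.

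Our positive results thus concern the law of $\alpha$. Our negative results also apply to the observed data. In every construction, the two models use the same orthonormal basis, which may be prescribed and common to all nodes. Giving them the same remainders and measurement errors makes the data identically distributed on every grid.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for $K\ge6p$,*

$$
p!\,2^{\binom p2}\ \le\ M_K(p)\ \le\ 2^{\,p^2/2+C(p\log p)^{3/2}}. \tag{2.1}
$$

*The left side is the number of graphs with disjoint cycles. Moreover, all graphs on $[p]$ can be partitioned into at most $2^{p^2/2+C(p\log p)^{3/2}}$ cells so that any two distinct graphs in a cell are $6p$-confusable. If dimension $Cp^5$ is allowed, both effect operators can be chosen nilpotent.*

Consequently, on any class larger than the right side of (2.1), every estimator of the graph has worst-case error probability at least $1/2$ at every sample size.

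The proof has two parts. The first decides when two graphs can be confused. The second shows that every large class contains such a pair. The first part rests on the following object, which records the equations that two models assign to different nodes.

**Definition 2.2** (Reversal system). A *reversal system* for $(G,G')$ is a balanced directed multigraph $R$ on $[p]$ with these properties.

- **(R1)** If $u\to v$ is in $R$, then $u\to v\in G$ and $v\to u\in G'$.
- **(R2)** For each $k\to v\in G\setminus G'$, some edge $u\to v$ of $R$ has $k\in\{u\}\cup\mathrm{pa}_{G'}(u)$. For each $k\to u\in G'\setminus G$, some edge $u\to v$ of $R$ has $k\in\{v\}\cup\mathrm{pa}_G(v)$.
- **(R3)** Every component of $R$ has an edge $u\to v$ for which some $\ell\in\mathrm{pa}_G(v)\cap\mathrm{pa}_{G'}(u)$ lies in the strong component of $G$ containing $v$.

Stability is responsible for (R3). The node $\ell$ provides an input through which feedback can stabilize both directions of the reversed cycles.

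**Theorem 2.2.**

*(a) If $G,G'$ are $K$-confusable, they have a reversal system with in-degrees at most $K$.*

*(b) Suppose that $G,G'$ have a reversal system $R$ with in-degrees at most $\Delta$. Suppose also that $G\cap G'$ induces a primitive graph on every strong component of $G$ that contains an edge of $R$. Then $G,G'$ are $(\Delta+4p+2)$-confusable.*

*(c) If $\Delta\le p$ in (b), they are also confusable by two nilpotent operators, in dimension $O(p^5)$.*

In particular, when $G\cap G'$ is primitive, the graphs are confusable in some finite dimension if and only if they have a reversal system. Part (a) also recovers the role of disjoint cycles in our setting.

**Corollary 2.1.** *A graph with disjoint cycles is not $K$-confusable with any other graph, for any $K$. There are $p!\,2^{\binom p2}$ such graphs.*

The count follows by the method of Robinson (1973); see also de Panafieu and Dovgal (2020). Our last theorem describes the role of the dimension.

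**Theorem 2.3.**

*(a) $M_1(p)\ge 4^{\binom p2}/p!$.*

*(b) If $K\ge2$, then $M_K(p)\le(p+1)!\,(10/3)^{p^2/2}$.*

*(c) If $K\le p/40$, then $\log M_K(p)\ge1.05\binom p2$.*

Part (a) is an immediate consequence of Lacerda et al. (2008) and is included for comparison. Part (c) shows that the hypothesis $K\ge6p$ in Theorem 2.1 is optimal up to its constant. All proofs are in the Supplementary Materials.

## 3 Examples

**Example 3.1** (Bipartite graphs). Fix a partition of $[p]$ into two parts, and take all graphs whose edges join different parts. If $u\to v\in G$, then $\mathrm{pa}_G(v)$ and $\mathrm{pa}_{G'}(u)$ lie in different parts. Thus (R3) forces $R$ to be empty, and (R2) gives $G=G'$. The class is $K$-identifiable for every $K$. A balanced partition gives $4^{\lfloor p^2/4\rfloor}$ graphs, so this class also attains the exponent in (2.1).

**Example 3.2** (Almost all pairs are confusable). Let $G,G'$ be independent uniformly random graphs. With probability at least $1-p^2(255/256)^{p-2}$, every two nodes $a,b$ have a third node $c$ with $a\leftrightarrow c\leftrightarrow b$ in both graphs. On this event the common two-cycles form a reversal system, and $G\cap G'$ is strongly connected with cycles of lengths two and three. Hence $G,G'$ are $6p$-confusable.

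**Example 3.3** (Three variables). Place scalar variables $x,x',y$ at nodes $v,u,\ell$, respectively, and consider

$$
x+2x'-\tfrac65y=\eta_1,\qquad x'-x=\eta_2,\qquad y-x=\eta_3. \tag{3.1}
$$

Solving these equations for $(x,x',y)$ gives an effect matrix with characteristic polynomial $z(z^2+\frac45)$. Solving them for $(x',x,y)$ gives $z^3+\frac12z-\frac35$. This cubic is increasing on $\mathbb R$ and has its real root $r$ in $(\frac35,1)$. Its other roots have squared modulus $3/(5r)<1$. Both models are therefore stable, and both use only edges among $u\leftrightarrow v$, $v\leftrightarrow\ell$ and $\ell\to u$.

## 4 Discussion

At large embedding dimension, no restriction on the graph improves the exponent attained by disjoint cycles. This conclusion concerns identifiability at all parameter values, which is the notion in Roy et al. (2023). Our operators have many zero entries within their nonzero blocks, so the results do not limit guarantees that exclude exceptional parameters.

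Two questions remain open. The first is the second-order term of $\log M_K(p)$ for $K\ge6p$, which lies between the orders $p\log p$ and $(p\log p)^{3/2}$. The second is the exponent for fixed $K\ge2$, which Theorem 2.3 places between $1.05$ and $\log(10/3)<1.74$ bits per pair.

---

# Supplementary Materials

## A Proofs of Theorem 2.2 and Corollary 2.1

### A.1 Proof of part (a)

We use the uniqueness theorem of independent component analysis (Comon, 1994). If a random vector has independent non-Gaussian coordinates of finite positive variance, and an invertible matrix maps it to a vector with independent coordinates, then that matrix is a scaled permutation matrix.

**Step 1. The multigraph.** Let $\mathcal B,\mathcal B'$ be the operators of two models that give $\alpha$ the same law. Call the vectors $w=(I-\mathcal B)^*\phi_{jk}\in\bigoplus_i\mathcal D_i$ the *rows* of the first model, so that $\epsilon_{jk}=\langle w,\alpha\rangle$. Say that node $j$ *owns* this row, and write $w_i$ for its component in $\mathcal D_i$.

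By the uniqueness theorem, the two models have the same rows up to order and nonzero scaling. Let $v(w)$ and $u(w)$ be the owners of $w$ in the first and second models. Since the diagonal blocks of $\mathcal B$ and $\mathcal B'$ vanish,

$$
(I-\mathcal B)^*w_{v(w)}=w=(I-\mathcal B')^*w_{u(w)}. \tag{A.1}
$$

Both $\{w_j:v(w)=j\}$ and $\{w_j:u(w)=j\}$ are orthogonal bases of $\mathcal D_j$. For $k\neq j$, we have $k\to j\in G$ exactly when some row with $v(w)=j$ has $w_k\ne0$. The same holds for $G'$ with $u(w)$ in place of $v(w)$.

Call a row *moved* if $u(w)\ne v(w)$, and give $R$ one edge $u(w)\to v(w)$ for each moved row. Node $j$ owns $K_j$ rows in each model, so $R$ is balanced with in-degrees at most $K$. A row has nonzero components at both of its owners, which gives (R1). An edge present in only one graph comes from a moved row, which gives (R2).

The two graphs have the same strong components. Indeed, let $k\to v\in G\setminus G'$, and take $u$ from (R2). In $G'$, node $k$ equals $u$ or points to it, and $u$ reaches $v$ along a reversed Euler circuit of $R$. Thus reachability in $G$ implies reachability in $G'$. The converse is symmetric.

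**Step 2. Stability gives (R3).** Suppose that a component $R_0$ of $R$ violates (R3), and let $S$ be the strong component containing it. Within $S$, every moved row belonging to $R_0$ is then supported on its two owners.

For a node $j$ of $R_0$, let $U_j\subseteq\mathcal D_j$ be the orthogonal complement of the components $w_j$ of the unmoved rows owned by $j$. The components $w_j$ of the moved rows with $v(w)=j$ form a basis of $U_j$. So do those of the moved rows with $u(w)=j$.

Let $A,A'$ be the diagonal blocks of $\mathcal B^*,\mathcal B'^*$ on $\bigoplus_{j\in S}\mathcal D_j$. Both operators are block triangular with respect to the strong components, so $A$ and $A'$ have spectral radius less than one. By (A.1), each moved row of $R_0$ satisfies

$$
Aw_{v(w)}=-w_{u(w)},\qquad A'w_{u(w)}=-w_{v(w)} .
$$

Hence $A$ and $A'$ preserve the nonzero space $\bigoplus_jU_j$ and are inverse to each other on it. This contradicts the bounds on their spectral radii. ∎

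### A.2 Proof of part (b)

All our constructions have the same form. We place scalar variables at the nodes and regard those at node $j$ as the coefficients of $\alpha_j$ in a fixed orthonormal basis. We write as many linear equations as there are variables. Each equation has its own independent noise, always denoted by $\eta$, with law $\frac12N(0,1)+\frac12N(0,4)$.

Solving each equation for a different variable gives a model satisfying Assumption 1, provided that the equation contains no second variable at the same node. Two stable models obtained from one system have the same solution, and hence the same law. Variables with the equation $x=\eta$ can be added to make all dimensions equal.

**Step 1. Common edges.** At every node $j$ place variables $s_j$ and $o_j$, with equations

$$
s_j=\eta,\qquad o_j=\sum_{k\in\mathrm{pa}_G(j)\cap\mathrm{pa}_{G'}(j)}s_k+\eta .
$$

Both models solve them as written. They produce all edges of $G\cap G'$.

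We also use *delay lines*. Given a variable $x$ and a walk of length $t\ge1$ in $G\cap G'$ starting at its node, place new variables $y_1,\dots,y_t$ at the subsequent nodes of the walk. Their equations are $y_1=x+\eta$ and $y_i=y_{i-1}+\eta$ in both models. We call $y_t$ the *output* of the line.

**Step 2. One ring for each component of $R$.** Fix a component and take $u,v,\ell$ from (R3). Let $Z$ be a simple cycle of $R$ through $u\to v$, and let $m$ be its length.

By primitivity, $G\cap G'$ has walks from $v$ to $\ell$ and from $u$ to $\ell$ with lengths divisible by $m$. Choose shortest such walks, of lengths $t$ and $t'$. Neither visits a node twice at times congruent modulo $m$. Hence each visits any node at most $m$ times, and $t,t'<pm$. Also $t,t'\ge1$, since $\ell\notin\{u,v\}$.

Form a closed walk $c_0,c_1,\dots,c_N=c_0$ starting at $v$. It goes $p$ times around $Z$, then along an Euler circuit of the component, and then $p$ more times around $Z$. By construction,

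$$
c_0=c_t=v,\qquad c_{N-1}=c_{N-1-t'}=u .
$$

Place a new variable $x_i$ at $c_i$ for $0\le i<N$. Attach delay lines to $x_t$ and $x_{N-1-t'}$ along the two chosen walks. Their outputs $y,y'$ lie at $\ell$. With indices modulo $N$, let $\sigma_i$ be the sum of the $s_k$ over $k\in\mathrm{pa}_G(c_i)\cap\mathrm{pa}_{G'}(c_{i-1})$. Impose

$$
\begin{aligned}
x_i-x_{i-1}&=\sigma_i+\eta\qquad(1\le i<N),\\
x_0+x_{N-1}&=\tfrac12(y+y')+\sigma_0+\eta .
\end{aligned}\tag{A.2}
$$

The first model solves equation $i$ for $x_i$, and the second solves it for $x_{i-1}$. Here the last line is equation $0$.

By (R1), (R3) and the definition of $\sigma_i$, the first model uses only edges of $G$ and the second only edges of $G'$. The closed walks traverse all edges of $R$, so (R2) shows that all edges of $G\setminus G'$ and $G'\setminus G$ occur in the respective models. With Step 1, the graphs are exactly $G$ and $G'$.

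The components of $R$ are node-disjoint, so the lengths $m$ sum to at most $p$. A node therefore carries at most $\Delta+2p$ ring variables, at most $2p$ delay variables, and the two variables of Step 1. The total is at most $\Delta+4p+2$.

**Step 3. Both models are stable.** Consider the directed graph on the scalar variables. The $s_j$ and $o_j$ lie on no cycle, and no path joins different rings. We may thus treat each ring with its delay lines separately.

In the first model there are three cycles, all through $x_0$. Their weights are $-1,\frac12,\frac12$, and their lengths are $N,\ 2t+1,\ N$. In the second model there are three cycles, all through $x_{N-1}$, with the same weights and with lengths $N,\ N,\ 2t'+1$. The ring therefore contributes the factors

$$
1+\tfrac12z^N-\tfrac12z^{2t+1}\qquad\text{and}\qquad1+\tfrac12z^N-\tfrac12z^{2t'+1}
$$

to $\det(I-z\mathcal B)$ and $\det(I-z\mathcal B')$, respectively.

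A zero of the first factor with $|z|\le1$ would require $z^N=-1$ and $z^{2t+1}=1$. This is impossible, because $-1$ is not a power of a root of unity of odd order. The same argument applies to the second factor. Both operators have spectral radius less than one. ∎

### A.3 Proof of part (c)

Keep Step 1, and replace each ring as follows. Take an Euler circuit of the component that starts at $v$ and ends with $u\to v$. Its length is at most $p^2$. Repeat it to obtain a closed walk of length $N=2q$ with $p^2\le q\le2p^2$. Ring and delay variables now take values in $\mathbb R^2$, with independent noise in each coordinate.

Define

$$
g(z)=\tfrac12z^N(1+z),\qquad J(z)=\begin{pmatrix}1-2g(z)^2&g(z)\\-2g(z)&1\end{pmatrix}^{2}.
$$

Then $\det J=1$, $J(1)=-I$, $J(-1)=I$, and $J\equiv I$ modulo $z^N$. It follows that

$$
P(z)=\frac{I-J(z)-2g(z)I}{z^q(1-z^2)},\qquad P'(z)=z^qI-zP(z)
$$

are real matrix polynomials that are divisible by $z^q$ and have degree $O(N)$. Write $P=\sum_tP_tz^t$ and $P'=\sum_tP'_tz^t$.

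Every exponent $t$ that occurs is at least $p^2$. For each one, primitivity provides delay lines of length $t$ from $x_{q-1}$ and from $x_q$ to node $\ell$. Call their outputs $y^{(t)}$ and $y'^{(t)}$. Keep the first line of (A.2), adding $\sigma_i$ to both coordinates, and replace the last line by

$$
x_0-x_{N-1}=\sum_t\big(P_ty^{(t)}+P'_ty'^{(t)}\big)+\sigma_0(1,1)^\top+\eta .
$$

Solve the equations in the same two ways. As before, the graphs are $G$ and $G'$.

Deleting $x_0$ makes the first ring and its delay lines acyclic, and deleting $x_{N-1}$ does the same for the second. Their contributions to $\det(I-z\mathcal B)$ and $\det(I-z\mathcal B')$ are therefore the determinants of the Schur complements at these variables. Summing over paths gives the complements

$$
(1-z^N)I-z^q(P+zP')=J,\qquad (1-z^N)I+z^q(zP+P')=I .
$$

Both determinants equal one, so both operators are nilpotent. Each of the at most $p$ components uses $O(N^2)=O(p^4)$ variables. ∎

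### A.4 Proof of Corollary 2.1

Under (R1) and (R3), node $v$ has two distinct parents $u,\ell$ in its own strong component of $G$, so it lies on two cycles. If $G$ has disjoint cycles, every reversal system is therefore empty, and (R2) gives $G'=G$.

Let $a_p$ count the graphs with disjoint cycles, with $a_0=1$. Every graph on $p\ge1$ nodes has a strong component that no edge enters. Apply inclusion–exclusion to sets of such components. A set covering $k$ given nodes corresponds to a permutation $\pi$ of those nodes, and the edges from them to the other nodes are arbitrary. Hence

$$
0=\sum_{k=0}^p\binom pk\,2^{k(p-k)}a_{p-k}\sum_{\pi\in S_k}(-1)^{\#\mathrm{cycles}(\pi)} .
$$

The inner sum is $1$ for $k=0$, is $-1$ for $k=1$, and vanishes for $k\ge2$. Thus $a_p=p\,2^{p-1}a_{p-1}$, which gives the formula. ∎

## B Proof of Theorem 2.1

The lower bound is Corollary 2.1. For the upper bound, we use the classical observation that two orientations with the same net degrees differ by a balanced subgraph. Recording the skeleton and net degrees costs about one bit per pair and will secure (R1) and (R2). The main work is to secure (R3) at no further first-order cost.

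### B.1 A weighted inequality

The following is a weighted relative of the friendship paradox (Feld, 1991).

**Lemma B.1.** *Let $(r_{uv})$ be a symmetric $n\times n$ matrix with entries in $[0,1]$ and zero diagonal. Put $d_u=\sum_jr_{uj}$ and*

$$
\omega_{uv}=\frac{2\sum_jr_{uj}r_{jv}}{d_u+d_v},
$$

*with $0/0=0$. Then $0\le\omega_{uv}\le1$ and $\sum_{u<v}r_{uv}\le\sum_{u<v}\omega_{uv}+n/2$.*

*Proof.* The first claim follows from $\sum_jr_{uj}r_{jv}\le\min(d_u,d_v)$. For the second, discard the indices with $d_u=0$. Put $f_j(s)=\sum_ur_{uj}e^{-sd_u}$ and $g_j(s)=d_je^{-sd_j}$. Since $f_j^2\ge2f_jg_j-g_j^2$,

$$
\sum_{u,v}\omega_{uv}=2\sum_j\int_0^\infty f_j(s)^2\,ds\ \ge\ 4\sum_{u,j}\frac{r_{uj}d_j}{d_u+d_j}-\sum_jd_j=\sum_jd_j .
$$

The last equality follows by symmetrizing in $u$ and $j$. The diagonal terms on the left sum to at most $n$, and $\sum_jd_j=2\sum_{u<v}r_{uv}$. ∎

### B.2 A partition of all graphs

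**Lemma B.2.** *For $n\ge2$, the graphs on $[n]$ can be partitioned into $2^{n^2/2+O((n\log n)^{3/2})}$ or fewer cells with the following property. Any two graphs $G,G'$ in a cell have the same skeleton and net degrees, and every pair of nodes on which they differ has a common parent in $G\cap G'$.*

*Proof.* Put $\lambda=\log(3n)$ and $\kappa=\sqrt{n/\lambda}$.

**Step 1. The cells.** Given $G$, call a pair of nodes *popular* if it has at least $\kappa$ common parents. For any set of popular pairs, some node is a common parent of at least a fraction $\kappa/n$ of them. Greedy selection thus gives a set $L$ of at most $2n\lambda/\kappa+1$ nodes that contains a common parent of every popular pair. Fix one such $L$ for each $G$.

The *header* of $G$ consists of $L$, the sets of children of the nodes in $L$, and all net degrees. The number of headers is at most

$$
2^n\cdot2^{n(2n\lambda/\kappa+1)}\cdot(2n)^n=2^{O((n\lambda)^{3/2})}.
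$$

The header determines the set $\mathcal Q$ of pairs with no common parent in $L$. In every graph with that header, each pair in $\mathcal Q$ has fewer than $\kappa$ common parents.

The *record* of $G$ gives both edge indicators for each pair in $\mathcal Q$, and only the adjacency indicator for every other pair. A cell consists of the graphs with a given header and record. Two graphs in a cell can differ only on pairs outside $\mathcal Q$, so the cells have the stated property.

Fix a header, and let $\mathcal F$ contain one graph from each cell with that header. It remains to bound $|\mathcal F|$.

**Step 2. Reducing dependence.** For a nonempty subfamily $\mathcal F'\subseteq\mathcal F$ and a possible edge $x$, let $a_x(\mathcal F')$ be the fraction of its members that contain $x$. Choose $\mathcal F_*$ to maximize

$$
\Psi(\mathcal F')=\kappa\log|\mathcal F'|-\sum_xh\big(a_x(\mathcal F')\big).
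$$

Comparison with $\mathcal F$ gives

$$
\log|\mathcal F|\le\log|\mathcal F_*|+n^2/\kappa. \tag{B.1}
$$

Draw a graph uniformly from $\mathcal F_*$. Let $X_x$ be its edge indicators, and put $a_x=\mathbb EX_x$. Split $\mathcal F_*$ according to the value of $X_x$. The size-weighted average of $\Psi$ over the nonempty parts is

$$
\Psi(\mathcal F_*)-\kappa h(a_x)+\sum_yI(X_x;X_y),
$$

where $I$ denotes mutual information. Maximality gives $\sum_yI(X_x;X_y)\le\kappa h(a_x)$.

Suppose that $a_x\ge1/n$, so that $h(a_x)\le a_x\log(e/a_x)\le\lambda a_x$. Let $c_{x,y}=\mathbb P(X_y=1\mid X_x=1)$, and let $\delta_{x,y}$ be the relative entropy of $\mathrm{Bernoulli}(c_{x,y})$ with respect to $\mathrm{Bernoulli}(a_y)$. We have $I(X_x;X_y)\ge a_x\delta_{x,y}$. Relative entropy dominates squared Hellinger distance, so $(\sqrt{a_y}-\sqrt{c_{x,y}})^2\le\delta_{x,y}$. Therefore

$$
\sum_y\delta_{x,y}\le\kappa\lambda,\qquad a_y\le2c_{x,y}+2\delta_{x,y}. \tag{B.2}
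$$

**Step 3. Entropy of the record.** Write $uv$ for the edge $u\to v$. Set $H_{uv}=h(a_{uv})$ if $a_{uv}\ge1/n$, and $H_{uv}=0$ otherwise. Then $H_{uv}\le\min(1,\lambda a_{uv})$ and $h(a_{uv})\le H_{uv}+\lambda/n$. Define

$$
b_{uv}=\min(1,H_{uv}+H_{vu}),\qquad 
r_{uv}=\begin{cases}\min(H_{uv},H_{vu})&\text{if }\{u,v\}\in\mathcal Q,\\0&\text{otherwise.}\end{cases}
$$

The part of the record for $\{u,v\}$ has entropy at most $b_{uv}+r_{uv}+2\lambda/n$. For a pair in $\mathcal Q$, this holds because $H_{uv}+H_{vu}\le b_{uv}+r_{uv}$. For any other pair, the adjacency indicator has entropy at most $\min\{1,h(a_{uv})+h(a_{vu})\}$.

The record determines a member of $\mathcal F_*$. Apply subadditivity of entropy, then Lemma B.1, and then the inequality $b+\omega\le1+b\omega$ on $[0,1]^2$. This gives

$$
\log|\mathcal F_*|\le n\lambda+\sum_{u<v}(b_{uv}+r_{uv})\le n\lambda+\frac{n^2}2+\sum_{u<v}b_{uv}\omega_{uv}. \tag{B.3}
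$$

**Step 4. The last sum is small.** We have $b_{uv}\le\lambda(a_{uv}+a_{vu})$. Whenever $r_{uj}>0$, we have $a_{uj}\ge1/n$, so (B.2) applies with $x=uj$ and $y=uv$. Hence

$$
\sum_{u<v}b_{uv}\omega_{uv}\le\lambda\sum_{u\ne v}a_{uv}\omega_{uv}
\le4\lambda\sum_{u,v,j}\frac{r_{uj}r_{jv}}{d_u+d_v}\big(c_{uj,uv}+\delta_{uj,uv}\big).
$$

The last sum is over distinct $u,v,j$ with $r_{uj}r_{jv}>0$.

For the terms involving $c$, note that

$$
r_{uj}c_{uj,uv}\le\lambda a_{uj}c_{uj,uv}=\lambda\,\mathbb P(X_{uj}=X_{uv}=1).
$$

If $r_{jv}>0$, then $\{j,v\}\in\mathcal Q$, so these probabilities sum over $u$ to at most $\kappa$. These terms thus total at most

$$
\lambda\kappa\sum_{v:\,d_v>0}\sum_j\frac{r_{jv}}{d_v}\le\lambda\kappa n .
$$

For the terms involving $\delta$, use $r_{jv}\le1$ and sum first over $v$. By (B.2), they total at most

$$
\kappa\lambda\sum_{u:\,d_u>0}\sum_j\frac{r_{uj}}{d_u}\le\kappa\lambda n .
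$$

Combining these estimates with (B.1) and (B.3), we obtain

$$
\log|\mathcal F|\le\frac{n^2}2+n\lambda+8\lambda^2\kappa n+\frac{n^2}\kappa=\frac{n^2}2+O\big((n\lambda)^{3/2}\big).
$$

Multiplying by the number of headers proves the lemma. ∎

### B.3 Completion of the proof

**Step 1. Small primitive subgraphs.** A primitive graph on $n$ nodes has a primitive spanning subgraph with at most $3n$ edges. To see this, start with the union of a spanning in-tree and a spanning out-tree with the same root. If the current subgraph has period $m>1$, some edge of the full graph violates its labeling modulo $m$. Adding that edge reduces the period to a proper divisor of $m$. At most $\log n$ additions are needed. There are at most $n^{6n}$ possible resulting subgraphs.

**Step 2. The other strong components.** A strongly connected graph on $n$ nodes with period $m\ge2$ has edges only between consecutive label classes. Given the labels, there are at most $n^2/2$ possible edges. Indeed, the graph is bipartite if $m=2$, and each pair admits at most one direction if $m\ge3$. Hence there are at most $n^{n+1}2^{n^2/2}$ strongly connected graphs that are not primitive. This bound also covers $n=1$.

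**Step 3. The cells.** For each graph on $[p]$, fix a topological order $S_1,S_2,\dots$ of its strong components, and let $n_i=|S_i|$. Assign the graph to a cell according to the following data:

- the ordered partition $(S_i)$ and all edges between different parts;
- for each primitive component, a spanning subgraph chosen as in Step 1, and the cell of the component in Lemma B.2;
- for each other component, all its edges.

There are at most $p^p$ ordered partitions. For each one, the logarithm of the number of choices for the remaining data is at most

$$
\sum_{i<i'}n_in_{i'}+\sum_i\Big(\frac{n_i^2}2+O\big((n_i\log p)^{3/2}\big)\Big)=\frac{p^2}2+O\big((p\log p)^{3/2}\big).
$$

This is the required bound on the number of cells.

**Step 4. Graphs in a cell are confusable.** Let $G,G'$ be distinct graphs in one cell. Put

$$
\tau_G(u,v)=\mathbf 1\{u\to v\in G\}-\mathbf 1\{v\to u\in G\},\qquad f=\tau_G-\tau_{G'} .
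$$

Give $R$ exactly $f(u,v)$ copies of $u\to v$ whenever $f(u,v)>0$. The graphs have equal net degrees, so $R$ is balanced. Since $|f|\le2$, each node meets at most $2(p-1)$ edges of $R$ and has in-degree at most $p-1$.

The graphs have the same skeleton. Thus $f(u,v)>0$ implies that $u,v$ are adjacent in both, with $\tau_G(u,v)\ge0\ge\tau_{G'}(u,v)$. This gives (R1). Also, if $u\to v\in G\setminus G'$ or $v\to u\in G'\setminus G$, then $f(u,v)>0$. This gives (R2).

Every edge of $R$ joins a pair on which the graphs differ, so it lies in a primitive component $S_i$. By Lemma B.2, that pair has a common parent in $G\cap G'$ within $S_i$, which gives (R3). Finally, both graphs contain the recorded primitive spanning subgraph of $S_i$.

Theorem 2.2(b) now makes $G,G'$ confusable in dimension $5p+1\le6p$, and Theorem 2.2(c) gives nilpotent operators in dimension $O(p^5)$. An identifiable class has at most one member in each cell, which proves (2.1). ∎

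## C Proof of Theorem 2.3

### C.1 Proof of part (a)

When $K=1$, the rows in Section A.1 have supports $\{j\}\cup\mathrm{pa}_G(j)$. A graph confusable with $G$ is determined by a permutation of their owners. There are at most $p!$ such graphs, counting $G$ itself. Greedy selection gives an identifiable class of size at least $2^{p(p-1)}/p!$. ∎

### C.2 Proof of part (b)

Since $M_K(p)$ is non-increasing in $K$, take $K=2$. Call an ordered triple $(u,v,\ell)$ *dense* if the graph contains $u\leftrightarrow v$, $v\leftrightarrow\ell$ and $\ell\to u$.

**Step 1. A confusable pair.** Suppose that $G,G'$ share a family of disjoint dense triples. Suppose also that $\mathrm{pa}(u)\cup\mathrm{pa}(v)$ is the same in both graphs for each of these triples, and that all nodes outside the pairs $\{u,v\}$ have the same parents in both. We claim that $G,G'$ are $2$-confusable.

Place two variables at every node. On each triple, impose (3.1) on the first variables and solve it in the two ways of Example 3.3. Give all other variables the equation $x=\eta$. Both models are stable and use only edges of $G\cap G'$.

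Say that an equation has *type* $(j,j')$ if it is solved at node $j$ in the first model and at node $j'$ in the second. Every type $(j,j)$ occurs, and for each triple the types $(u,v)$ and $(v,u)$ occur too. To each equation of type $(j,j')$, add $\theta$ times the first variable of every node in $\mathrm{pa}_G(j)\cap\mathrm{pa}_{G'}(j')$. For small $\theta>0$, both models remain stable and no coefficient cancels. Their graphs are contained in $G$ and $G'$, respectively.

Consider an edge $k\to j$ of $G$. If $j$ belongs to a pair $\{u,v\}$ and $k$ lies outside that pair, then $k\in\mathrm{pa}_{G'}(j')$ for some $j'\in\{u,v\}$. An equation of type $(j,j')$ then produces the edge. The edges $u\leftrightarrow v$ come from (3.1), and edges into other nodes come from equations of type $(j,j)$. The same reasoning applies to $G'$, which proves the claim.

**Step 2. Graphs without dense triples.** Consider such a graph on $n$ nodes, and let $D$ be the set of pairs that form two-cycles. Two distinct nodes with a common neighbor in $D$ must be non-adjacent. Lemma B.1, applied to the adjacency matrix of $D$, shows that there are at least $|D|-n/2$ such pairs. Each remaining pair outside $D$ has three possible states. The number of graphs is therefore at most

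$$
\sum_D3^{\binom n2-2|D|+n/2}=3^{n/2}(10/3)^{\binom n2}\le2^{\gamma n^2},\qquad\gamma=\tfrac12\log(10/3).
$$

**Step 3. Counting.** For each graph, choose a maximal family of disjoint dense triples. There are at most $(p+1)!$ possible families. If the family has $m$ triples, the remaining $n=p-3m$ nodes span no dense triple.

Record the family and the $p-m$ sets of parents described in Step 1. These sets take $(p-m)p$ bits, of which $n^2$ describe the graph on the remaining nodes. By Step 2, the logarithm of the number of records for a given family is at most

$$
(p-m)p-(1-\gamma)(p-3m)^2\le\gamma p^2-\big(1-6(1-\gamma)\big)mp\le\gamma p^2,
$$

because $\gamma>5/6$. By Step 1, an identifiable class has at most one graph with each record. ∎

### C.3 Proof of part (c)

**Step 1. The class.** Split $[p]$ into sets $V_1,V_2$ of sizes $\lfloor p/2\rfloor$ and $q=\lceil p/2\rceil$. Within each set, allow any edges from smaller to larger nodes. Between the sets, allow either direction but no two-cycles.

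We restrict the edges between the sets by a Gilbert–Varshamov argument. Since $2K\le q/10$, a Hamming ball of radius $2K$ in the subsets of $V_2$ has at most $2^{h(0.1)q}\le2^{0.47q}$ elements. These subsets can thus be colored greedily with at most $2^{0.47q}$ colors, so that distinct subsets of one color differ in more than $2K$ elements.

A node of $V_1$ has $3^q$ possible patterns of edges to and from $V_2$. For some color, at least $3^q2^{-0.47q}$ patterns give a set of children in $V_2$ of that color. Require this color at every node of $V_1$. The logarithm of the size of the resulting class is at least

$$
\binom p2+(\log3-1.47)\lfloor p^2/4\rfloor\ \ge\ 1.05\binom p2 .
$$

**Step 2. Identifiability.** Suppose that distinct members $G,G'$ are $K$-confusable, and take $R$ from Theorem 2.2(a). It is nonempty by (R2), and by (R1) all its edges join $V_1$ to $V_2$ in one direction or the other.

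Call a node of $V_1$ *changed* if its children in $V_2$ differ between $G$ and $G'$. Since there are no two-cycles, every node of $V_1$ that meets $R$ is changed. Let $x$ be the largest changed node.

Suppose that $x\to y\in G\setminus G'$ with $y\in V_2$. By (R2), some edge $u\to y$ of $R$ has $u=x$ or $x\to u\in G'$. The second alternative would make $u$ a changed node larger than $x$. Hence $x\to y$ is an edge of $R$. In the same way, $x\to y\in G'\setminus G$ forces $y\to x$ to be an edge of $R$.

The in-degree and out-degree of $x$ in $R$ are at most $K$. Its two sets of children in $V_2$ are therefore distinct and differ in at most $2K$ elements. This contradicts the coloring. ∎
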